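# A SHORT PROOF THAT STATISTICAL SIMILARITY BETWEEN PRODUCT DISTRIBUTIONS HAS AN FPTAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The statistical similarity of two distributions is one minus their total variation distance. For products of Bernoulli trials it is #P-hard to compute, but it has a deterministic fully polynomial-time approximation scheme (FPTAS). One known proof of this theorem goes through multidimensional knapsack counting. Another sparsifies the likelihood ratio after every coordinate and tracks the accumulated error. We give a simpler proof. The algorithm rounds the one-coordinate likelihood ratios once, multiplies out $n$ binomials exactly, and returns a weighted sum of the coefficients. Its correctness follows from a term-by-term comparison of two sums. The proof is self-contained, allows parameters equal to $0$ or $1$, and bounds the bit complexity.

## 1 INTRODUCTION

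Two distributions $P$ and $Q$ on a finite set have total variation (TV) distance $d_{\mathrm{TV}}(P,Q):=\frac12\sum_x|P(x)-Q(x)|$ and *statistical similarity* $s_{\mathrm{TV}}(P,Q):=1-d_{\mathrm{TV}}(P,Q)$. The similarity is the largest probability with which coupled samples from $P$ and $Q$ can agree. It is also the least possible sum of the two error probabilities of a test between $P$ and $Q$. In high dimension it is often exponentially small, so a useful estimate must have small relative error.

Exact computation is #P-hard already for product distributions on $\{0,1\}^n$ (Bhattacharyya et al., 2023). Moreover, a relative approximation of $d_{\mathrm{TV}}$ does not provide one of $1-d_{\mathrm{TV}}$. Anonymous (n.d.) nevertheless obtained an FPTAS for $s_{\mathrm{TV}}$, and Bhattacharyya et al. (2025) gave a shorter proof. Both algorithms make new approximations as they run, and both analyses must follow the errors from stage to stage. This suggests a question:

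*Is it enough to round the input once and then compute exactly?*

We show that it is. The similarity is an average of $\min(1,r)$, where $r$ is the likelihood ratio, and a small relative change in $r$ causes at most the same relative change in $\min(1,r)$.

### 1.1 OUR RESULTS

An FPTAS is a deterministic algorithm that estimates a quantity within a factor of $1+\varepsilon$, in time polynomial in the input length and $1/\varepsilon$. We may assume $0<\varepsilon\le1$. We reprove the main theorem of Anonymous (n.d.) in the following form.

**Theorem 1.** *Let $P,Q$ be arbitrary product distributions on $\{0,1\}^n$ with $\ell$-bit Bernoulli parameters. Given these parameters and $\varepsilon$, a deterministic algorithm computes, in time $\mathrm{poly}(\ell,n,1/\varepsilon)$, a rational number $v$ with*
$$v\le s_{\mathrm{TV}}(P,Q)\le(1+\varepsilon)\,v.$$

Here is the whole algorithm. Write $P_i,Q_i$ for the marginals of coordinate $i$, and let $D_i:=\{a\in\{0,1\}: P_i(a)Q_i(a)>0\}$. Put $m:=\lceil 2n/\varepsilon\rceil$ and $\rho:=1+1/m$.

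**Round.** For each $i$ and each $a\in D_i$, find the integer $k_i(a)$ such that
$$\rho^{k_i(a)}\le \frac{P_i(a)}{Q_i(a)}<\rho^{k_i(a)+1}.\tag{1}$$

**Expand.** Compute the coefficients $c_k$ of the polynomial (with negative exponents allowed)
$$\sum_k c_kz^k:=\prod_{i=1}^n\ \sum_{a\in D_i}Q_i(a)\,z^{k_i(a)}.\tag{2}$$

**Output.** Return
$$v:=\sum_k c_k\min(1,\rho^k).\tag{3}$$

The analysis consists of one statement about accuracy and one about cost.

**Proposition 2.** *The output satisfies $v\le s_{\mathrm{TV}}(P,Q)\le\rho^n v$.*

**Proposition 3.** *Let $N:=nm\ell$. The output can be computed exactly with $O(nN)$ arithmetic operations and comparisons on rationals of $O(N\log m)$ bits.*

### 1.2 RELATED WORK

For the TV distance between product distributions, Feng et al. (2023) gave a randomized approximation scheme, and Anand et al. (2026) gave one that runs in linear time. Feng et al. (2024) obtained an FPTAS by repeatedly sparsifying the distribution of the likelihood ratio. Fu (2026) obtained an FPTAS for mixtures with a bounded number of components.

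For similarity, Anonymous (n.d.) reduces the problem to counting the points at which $\min(P(x),Q(x))$ reaches a threshold. Each count becomes a "masked" knapsack problem with two constraints. That problem is treated with the rounding of Dyer (2003) and the branching-program approximation theorem of Gopalan et al. (2010).

The closest work, and the simplest earlier proof we know, is Theorem 5 of Bhattacharyya et al. (2025), which adapts Feng et al. (2024). We share with it the formula $s_{\mathrm{TV}}=\mathbf E_Q[\min(1,P/Q)]$ and the use of a geometric grid. After each coordinate, their algorithm replaces the running ratio by its conditional mean on each grid cell. Every such step incurs a multiplicative error and, from the cell next to zero, an additive error. Two inductions over hybrid random variables bound the total error (their Lemmas 9 and 10 and Claim 11). A lower bound on $s_{\mathrm{TV}}$, proved by coupling, then absorbs the additive part (their Propositions 3 and 4).

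Our proof needs none of these steps. A product of powers of $\rho$ is again a power of $\rho$, so once the inputs are on the grid there is nothing to sparsify. No additive error arises, so no lower bound on $s_{\mathrm{TV}}$ is needed. Our operation count, $O(n^3\ell/\varepsilon)$, matches their worst-case bound up to logarithmic factors.

The algorithmic device itself is old. Rounding the input and then running an exact dynamic program is the classical approach to knapsack (Ibarra & Kim, 1975). Placing log-likelihood ratios on a grid and computing the distribution of their sum is standard in differential privacy (Murtagh & Vadhan, 2016; Meiser & Mohammadi, 2018; Koskela et al., 2021). There the target is $\sum_x\max(0,P(x)-e^tQ(x))$, and rounding costs an additive error or a shift in $t$. Our contribution is the observation that for $s_{\mathrm{TV}}$ the same rounding costs only a relative error, and that this alone proves Theorem 1.

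### 1.3 PAPER ORGANIZATION

Section 2 fixes conventions. Sections 3 and 4 prove Propositions 2 and 3, and Section 5 deduces Theorem 1. Section 6 concludes, and Appendix A contains pseudocode.

## 2 PRELIMINARIES

### 2.1 PRODUCT DISTRIBUTIONS

The product distribution with parameters $p_1,\dots,p_n\in[0,1]$ is $P(x)=\prod_iP_i(x_i)$, where $P_i(1)=p_i$ and $P_i(0)=1-p_i$. Likewise, $Q$ has parameters $q_1,\dots,q_n$. An *$\ell$-bit parameter* is a fraction with denominator at most $2^\ell$. This covers both $\ell$-digit binary expansions and quotients of $\ell$-bit integers. Every nonzero $P_i(a)$ or $Q_i(a)$ therefore lies in $[2^{-\ell},1]$.

### 2.2 STATISTICAL SIMILARITY

Summing $\min(P(x),Q(x))=\frac12\big(P(x)+Q(x)-|P(x)-Q(x)|\big)$ over $x$ gives Scheffé's identity, $s_{\mathrm{TV}}(P,Q)=\sum_x\min(P(x),Q(x))$. The summand vanishes outside $D:=D_1\times\dots\times D_n$, so
$$s_{\mathrm{TV}}(P,Q)=\sum_{x\in D}Q(x)\min\left(1,\frac{P(x)}{Q(x)}\right).\tag{4}$$
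Empty sums are zero, so the case $D=\emptyset$ needs no separate treatment.

## 3 REDUCTION FROM STATISTICAL SIMILARITY TO POLYNOMIAL MULTIPLICATION

*Proof of Proposition 2.* For $x\in D$, let $k(x):=\sum_ik_i(x_i)$. Multiplying out (2) gives $\sum_{x\in D}Q(x)z^{k(x)}$, and hence
$$v=\sum_{x\in D}Q(x)\min\left(1,\rho^{k(x)}\right).\tag{5}$$
Multiplying the inequalities (1) over all coordinates gives
$$\rho^{k(x)}\le \frac{P(x)}{Q(x)}\le\rho^n\rho^{k(x)}.$$
So each term of (4) is at least the corresponding term of (5), and at most $\rho^n$ times that term. ∎

## 4 COMPUTING THE COEFFICIENTS

*Proof of Proposition 3.* The ratios in (1) lie in $[2^{-\ell},2^\ell]$, and $\rho^m=(1+1/m)^m\ge2$. Hence $|k_i(a)|\le m\ell$, and every partial product in (2) has its exponents in $[-N,N]$.

Tabulate $\rho^k$ for $|k|\le N$, and find each $k_i(a)$ by scanning the table. Then multiply in the factors of (2) one at a time. Each factor has at most two terms, so it costs $O(N)$ operations, as does the final sum (3). The total is $O(nN)$.

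For the bit lengths, let $B\le2^{n\ell}$ be the product of the denominators of $q_1,\dots,q_n$. Each coefficient met during the expansion is the $Q$-probability of an event, so it is a multiple of $1/B$ in $[0,1]$. Each tabulated power has numerator and denominator at most $(m+1)^N$. The terms and partial sums of (3) are thus multiples of $1/(B(m+1)^N)$ in $[0,1]$. All these numbers have $O(N\log m)$ bits. ∎

## 5 ESTIMATING STATISTICAL SIMILARITY

*Proof of Theorem 1.* We have $\rho^n\le e^{n/m}\le e^{\varepsilon/2}\le1+\varepsilon$, so Proposition 2 gives the accuracy. We have $N=O(n^2\ell/\varepsilon)$, so Proposition 3 gives $O(n^3\ell/\varepsilon)$ operations on numbers of polynomial length. ∎

The next two remarks are by-products of the proof.

**Remark 4 (Larger alphabets).** Bhattacharyya et al. (2025) allow any finite alphabet $\Sigma$ in place of $\{0,1\}$. Our algorithm and Proposition 2 apply to that case unchanged. In Proposition 3, take $B$ to be the product of the denominators of all the $Q_i(a)$. The bounds on operations and on bit lengths each grow by a factor of at most $|\Sigma|$.

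**Remark 5 (A common tree).** Bhattacharyya et al. (2025) propose tree distributions as a further direction. The argument gives an FPTAS when $P$ and $Q$ are Bayes nets on the same rooted tree. Write $P(x)=\prod_iP_i(x_i\mid x_{\pi(i)})$, and similarly for $Q$, where $\pi(i)$ is the parent of $i$ and the root has a dummy parent fixed to $0$. Define $D_i(b)$ and $k_i(a\mid b)$ from the $\ell$-bit distributions $P_i(\cdot\mid b)$ and $Q_i(\cdot\mid b)$ as before. From the leaves upward, compute
$$F_{i,b}(z):=\sum_{a\in D_i(b)}Q_i(a\mid b)\,z^{k_i(a\mid b)}\prod_{j:\,\pi(j)=i}F_{j,a}(z).$$
By distributivity, $F_{\mathrm{root},0}(z)=\sum_xQ(x)z^{k(x)}$, where $x$ ranges over the common support and $k(x)=\sum_ik_i(x_i\mid x_{\pi(i)})$. The proof of Proposition 2 therefore applies with this polynomial in place of (2). For binary variables, the computation takes $O(n)$ sums and products of polynomials with exponents in $[-N,N]$ and $O(n\ell)$-bit coefficients.

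## 6 CONCLUSION

One rounding of the input suffices for statistical similarity because $\min(1,r)$ preserves relative error. The corresponding function for TV distance is $\max(0,1-r)$, which amplifies relative error without bound near $r=1$. The sparsification of Feng et al. (2024) overcomes that difficulty, and the difficulty is absent for similarity. It would be interesting to know whether the FPTAS for TV distance has a comparably short proof.

## REFERENCES

Konrad Anand, Alistair Benford, and Heng Guo. Linear time approximation of the TV distance between product distributions. arXiv:2607.27088, 2026.

Anonymous. Estimating statistical similarity between product distributions. Manuscript under double-blind review, n.d.

Arnab Bhattacharyya, Sutanu Gayen, Kuldeep S. Meel, Dimitrios Myrisiotis, A. Pavan, and N. V. Vinodchandran. On approximating total variation distance. In *Proceedings of IJCAI*, 2023.

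Arnab Bhattacharyya, Sutanu Gayen, Kuldeep S. Meel, Dimitrios Myrisiotis, A. Pavan, and N. V. Vinodchandran. Algorithms and hardness for estimating statistical similarity. arXiv:2502.10527, version of June 2025.

Martin Dyer. Approximate counting by dynamic programming. In *Proceedings of STOC*, 2003.

Weiming Feng, Heng Guo, Mark Jerrum, and Jiaheng Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. *TheoretiCS*, 2, 2023.

Weiming Feng, Liqiang Liu, and Tianren Liu. On deterministically approximating total variation distance. In *Proceedings of SODA*, 2024.

Yucheng Fu. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235, 2026.

Parikshit Gopalan, Adam R. Klivans, and Raghu Meka. Polynomial-time approximation schemes for knapsack and related counting problems using branching programs. *Electronic Colloquium on Computational Complexity*, report 133, 2010.

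Oscar H. Ibarra and Chul E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468, 1975.

Antti Koskela, Joonas Jälkö, Lukas Prediger, and Antti Honkela. Tight differential privacy for discrete-valued mechanisms and for the subsampled Gaussian mechanism using FFT. In *Proceedings of AISTATS*, 2021. arXiv:2006.07134.

Sebastian Meiser and Esfandiar Mohammadi. Tight on budget? Tight bounds for $r$-fold approximate differential privacy. In *Proceedings of CCS*, 2018.

Jack Murtagh and Salil Vadhan. The complexity of computing the optimal composition of differential privacy. In *Proceedings of TCC*, 2016. arXiv:1507.03113.

## A PSEUDOCODE

**Algorithm 1.** The algorithm of Theorem 1. All arithmetic is exact.

```
Require: marginals P_1, ..., P_n and Q_1, ..., Q_n, and ε in (0, 1].
Ensure:  v ≤ s_TV(P, Q) ≤ (1 + ε) v.

ρ ← 1 + 1/⌈2n/ε⌉
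F ← 1                                  {a polynomial in z and 1/z}
for i ← 1, ..., n do
    G ← 0
    for each a with P_i(a) Q_i(a) > 0 do
        k ← the largest integer with ρ^k ≤ P_i(a)/Q_i(a)
        G ← G + Q_i(a) z^k
    end for
    F ← F · G
end for
return v ← Σ_k (coefficient of z^k in F) · min(1, ρ^k)
```
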